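# One Prediction Suffices: A Short Proof that Equivariant Denoisers Cannot Copy Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Laabid et al. (2025) showed that when a permutation equivariant denoiser must copy a graph from pure noise, its best output is the graph's label frequencies. Their proof splits the noise into isomorphism classes and sums the loss over all node permutations. This note gives a proof in two displayed lines that needs neither step. The predictions at all nodes have the same distribution, so every node label can be scored against the prediction at one fixed node, and Gibbs' inequality finishes the argument. The same lines handle edges, apply to every permutation invariant prior, and give all minimizers and the minimum loss. They also show that diagonal adjacency entries, if they are scored, need their own frequency vector.

## 1 Introduction

Diffusion models generate graphs by repeatedly predicting clean node and edge labels from corrupted ones (Austin et al., 2021; Vignac et al., 2023). In graph-to-graph translation, the predictor also sees an input graph, such as a molecule whose precursors are sought. The most basic task of this kind is to reproduce the input.

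The main theorem of Laabid et al. (2025, Theorem 1) says that permutation equivariance obstructs even this task. At the highest noise level, the optimal equivariant denoiser reports how often each label occurs in the input, and nothing else.

How much of the symmetry does the proof need? Only one consequence: *any two nodes, and any two edges, receive identically distributed predictions*. The loss is a sum of terms that each involve a single prediction, so the joint behaviour of the predictions can be ignored. Table 1 outlines the note.

| Content | Statement | Proof |
|---|---|---|
| The optimal equivariant denoiser, from a single prediction | Theorem 1 | App. A.1 |
| The companion invariance theorem, for completeness | Theorem 2 | App. A.2 |
| The role of diagonal entries | Sec. 4.2 | Sec. 4.2 |

*Table 1: Overview.*

## 2 Preliminaries

### 2.1 Graphs and the Copying Task

A graph on $N$ nodes has *slots* of three *types*: nodes $i$, edges $(i,j)$ with $i\ne j$, and loops $(i,i)$. A graph $\mathbf X$ assigns a one-hot label vector $\mathbf X_s$ to each slot $s$, where "absent" counts as a label. Types that are empty, or that a model does not score, are omitted throughout.

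A node permutation $\mathbf P$ sends each slot $s$ to a slot $\mathbf Ps$ of the same type. It acts on graphs, and on other arrays indexed by slots, by $(\mathbf P\mathbf X)_{\mathbf Ps}=\mathbf X_s$. Any slot can be sent to any other of its type, because an injection defined on one or two nodes extends to a permutation.

The *identity data* is a finite list of target–input pairs $(\mathbf X_0,\mathbf Y)$ in which each target is some permutation of its input. The two graphs in a pair therefore have the same label frequencies on each type $C$:

$$
\hat{\mathbf y}^C:=\frac1{|C|}\sum_{s\in C}\mathbf Y_s=\frac1{|C|}\sum_{s\in C}\mathbf X_{0,s}. \tag{1}
$$

### 2.2 Denoising at the Highest Noise Level

At the final time $T$, the noisy graph $\mathbf X_T$ is drawn from a prior $q$ that depends on the data only through $N$. A *denoiser* $D(\mathbf X_T,\mathbf Y)$ returns a probability vector for each slot. Its loss on a data pair is

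$$
\sum_s \mathbb E_{\mathbf X_T\sim q}\,\mathrm{CE}\big(\mathbf X_{0,s},\,D(\mathbf X_T,\mathbf Y)_s\big),
\qquad
\mathrm{CE}(a,z)=-\sum_k a_k\log z_k\in[0,\infty], \tag{2}
$$

with $0\log0=0$. The total loss is the average of (2) over the data.

**Gibbs' inequality.** For probability vectors $a$ and $z$, we have $\mathrm{CE}(a,z)\ge H(a):=\mathrm{CE}(a,a)$, with equality exactly when $z=a$. Indeed, $\log u\le u-1$ gives $H(a)-\mathrm{CE}(a,z)\le\sum_{k:a_k>0}(z_k-a_k)\le0$. Equality forces $z_k=a_k$ whenever $a_k>0$, and hence $z=a$.

**Equivariance and invariance.** The denoiser is *equivariant* if $D(\mathbf P\mathbf X,\mathbf Y)=\mathbf PD(\mathbf X,\mathbf Y)$ for all $\mathbf P,\mathbf X,\mathbf Y$. The prior is *invariant* if $\mathbf P\mathbf X_T\overset d=\mathbf X_T$ for all $\mathbf P$, where $\overset d=$ means equality in distribution.

### 2.3 Related Work

**The original proof.** Laabid et al. (2025, App. A.2) first reorder the data so that targets equal inputs. They then choose representatives for the isomorphism classes of the noise, sum over all $N!$ permutations, transfer each permutation to the labels, and count how often each label reaches each position. The calculation is done for nodes and then repeated for edges. The proof here shares only the final step, which minimizes a cross-entropy.

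**Symmetric inputs.** An equivariant map preserves the symmetries of its input (Smidt et al., 2021; Zhao et al., 2024). This gives a quick argument when $\mathbf X_T$ is the fully masked graph, and Laabid et al. (2025, App. A.7) use it for masked sets of nodes. It does not cover general invariant priors, whose samples may have no symmetry.

**Optimal equivariant predictors.** For squared error, the best equivariant predictor is obtained by averaging over the group (Elesedy & Zaidi, 2021; Wang et al., 2023). Following Kamb & Ganguli (2025), Bechara et al. (2026) express the optimal local, translation equivariant discrete denoiser as a posterior pooled over positions, and note an extension to other group actions. At full noise, their formula also reduces to a label frequency. These results address broader problems. The argument below needs neither an averaging operator nor a posterior.

**Origins of the two steps.** Srinivasan & Ribeiro (2020, Lemma 3) observed that equivariant random embeddings have equal marginal distributions at isomorphic nodes. Lawrence et al. (2025) discuss the general principle. Rewriting a sum of losses as one loss under the empirical distribution is the basic identity of compound decision theory (Robbins, 1951). The contribution of this note is that these two steps suffice. Both are proved directly in App. A.1.

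## 3 Why one prediction suffices and what alignment changes

### 3.1 A single slot determines the loss on its whole type

Consider two nodes. Swapping them leaves the distribution of the noise unchanged and exchanges their predictions. On average, then, either prediction scores equally well against any fixed label. We may therefore score all $N$ node labels against the prediction at the first node, and the best single prediction for a list of labels is their frequency vector. The same reasoning applies to the other types.

**Theorem 1 (Label frequencies are optimal; Laabid et al., 2025).** *Let $q$ be invariant. Among all equivariant denoisers, the loss on the identity data is minimized by*

$$
D^\star(\mathbf X_T,\mathbf Y)_s=\hat{\mathbf y}^C\qquad\text{for every type } C \text{ and every } s\in C .
$$

*An equivariant denoiser is a minimizer if and only if it agrees with $D^\star$ whenever $\mathbf Y$ occurs in the data and $q(\mathbf X_T)>0$. The minimum loss is the average over the data of $\sum_C|C|\,H(\hat{\mathbf y}^C)$.*

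The proof is in App. A.1. Since labels are one-hot, $|C|=\sum_{s\in C}\sum_k\mathbf Y_{s,k}$. The vectors in (1) are thus the node and edge marginals of the original statement, with edges understood as pairs of distinct nodes. Sec. 4.2 shows why this reading is necessary. Uniqueness cannot be asked for at other inputs, since they do not enter the loss.

### 3.2 Aligned denoisers can copy and remain consistent under relabelling

The remedy of Laabid et al. is to give the denoiser a matrix $\mathbf M$ that matches input nodes to target nodes. They require *aligned equivariance*:

$$
D(\mathbf R\mathbf X,\mathbf Q\mathbf Y,\mathbf R\mathbf M\mathbf Q^\top)=\mathbf RD(\mathbf X,\mathbf Y,\mathbf M)
$$

for all permutations $\mathbf R$ of the target and $\mathbf Q$ of the input. Swapping two target nodes now also changes $\mathbf M$, so their predictions need not have the same distribution. As those authors note, $D=\mathbf M\mathbf Y$ satisfies the condition and copies perfectly. Their second theorem describes the symmetry that remains.

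**Theorem 2 (Alignment gives invariant sampling; Laabid et al., 2025).** *If $q$ is invariant and the denoiser is aligned equivariant at every time, then the generated distribution satisfies*

$$
p(\mathbf R\mathbf X_0\mid\mathbf Q\mathbf Y,\mathbf R\mathbf M\mathbf Q^\top)=p(\mathbf X_0\mid\mathbf Y,\mathbf M)
$$

*for all permutations $\mathbf R$ and $\mathbf Q$.*

App. A.2 defines the sampler and gives a proof. It is the standard argument for equivariant Markov chains (see Xu et al., 2022), and no novelty is claimed for it.

## 4 Examples

### 4.1 Equal distributions without equal predictions

Take two nodes with different labels from a two-letter alphabet, and let their noisy labels be independent and uniform. Suppose the denoiser gives probability $u\in(0,1)$ to the noisy label at each node and $1-u$ to the other label. This rule is equivariant.

For $u\ne\frac12$, the two predictions differ half of the time, so the argument for symmetric inputs does not apply. Both predictions are nevertheless uniform on $\{(u,1-u),(1-u,u)\}$. The node loss is $-\log\big(u(1-u)\big)$, which is smallest at $u=\frac12$, as Theorem 1 requires.

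### 4.2 Diagonal entries

The edge formula in Laabid et al. is written over indices $i,j$ without excluding $i=j$. If it is read as pooling all $N^2$ entries, it is false.

To see this, let $\mathbf Y$ consist of two equally labelled nodes joined by an undirected edge, with no loops. The pooled frequency is $(\frac12,\frac12)$ and incurs loss $4\log2$. Predicting "present" off the diagonal and "absent" on it is equivariant and incurs loss $0$. The cause is the familiar fact that permutations never mix diagonal and off-diagonal entries (Maron et al., 2019).

Theorem 1 settles this reading too: for $N\ge2$, the pooled formula is optimal exactly when loops and edges have the same frequencies in every input. The pooled formula is also optimal within the smaller class of equivariant denoisers whose loop and edge predictions are identically distributed. In that class, line (4) below applies unchanged with $C$ the set of all $N^2$ pairs.

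## 5 Conclusion

Under invariant noise, an equivariant denoiser makes identically distributed predictions at all slots of a type. This fact and Gibbs' inequality determine the optimal denoiser, its uniqueness and its loss.

Like the original theorem, the argument is limited to the highest noise level. At earlier times the noisy graph carries information about the target, and predictions at different slots can have different distributions.

## Appendix A: Proofs

App. A.1 proves the main theorem using only Secs. 2.1 and 2.2. App. A.2 is independent of it.

### A.1 Proof that Label Frequencies Are Optimal

*Proof of Theorem 1.* Fix an equivariant $D$, a data pair $(\mathbf X_0,\mathbf Y)$, a type $C$ and a slot $r\in C$. Write $Z=D(\mathbf X_T,\mathbf Y)$. For $s\in C$, choose $\mathbf P$ with $\mathbf Ps=r$. Equivariance of $D$ and invariance of $q$ give

$$
Z_s=D(\mathbf P\mathbf X_T,\mathbf Y)_r\overset d=Z_r. \tag{3}
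$$

We may therefore replace $Z_s$ by $Z_r$ in each expectation in (2) with $s\in C$. By (1) and linearity of $\mathrm{CE}$ in its first argument, the loss on $C$ equals

$$
\sum_{s\in C}\mathbb E\,\mathrm{CE}(\mathbf X_{0,s},Z_r)
=|C|\;\mathbb E\,\mathrm{CE}(\hat{\mathbf y}^C,Z_r)
\;\ge\;|C|\,H(\hat{\mathbf y}^C). \tag{4}
$$

The last step is Gibbs' inequality, and it is an equality exactly when $Z_r=\hat{\mathbf y}^C$ almost surely.

The denoiser $D^\star$ attains this bound for every data pair and every type. It is equivariant, since it ignores $\mathbf X_T$ and is constant on each type. Hence $D^\star$ is a minimizer, and $D$ is one exactly when it also attains every bound. As $r$ was arbitrary, this means that $D=D^\star$ almost surely for each $\mathbf Y$ in the data. ∎

### A.2 Proof that Alignment Gives Invariant Sampling

**Definitions.** The sampler draws $\mathbf X_T\sim q$. Given $\mathbf X_t$, it draws the slots of $\mathbf X_{t-1}$ independently. The distribution at slot $s$ is the one-slot diffusion posterior averaged against the prediction at $s$. It is thus given by a kernel $\kappa_{t,C}$ that depends only on the time and the type, and that reads only the current label and the prediction at $s$. Writing $D_t$ for the denoiser at time $t$, a trajectory has probability

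$$
q(\mathbf X_T)\prod_{t=1}^T\prod_C\prod_{s\in C}
\kappa_{t,C}\big(\mathbf X_{t-1,s}\,\big|\,\mathbf X_{t,s},\,D_t(\mathbf X_t,\mathbf Y,\mathbf M)_s\big). \tag{5}
$$

*Proof of Theorem 2.* Replace every $\mathbf X_t$ by $\mathbf R\mathbf X_t$, and replace $(\mathbf Y,\mathbf M)$ by $(\mathbf Q\mathbf Y,\mathbf R\mathbf M\mathbf Q^\top)$. The prior factor in (5) is unchanged. By aligned equivariance, the new factor indexed by $(t,\mathbf Rs)$ equals the old factor indexed by $(t,s)$, so the whole product is unchanged. Summing over $\mathbf X_1,\dots,\mathbf X_T$, on which $\mathbf R$ acts bijectively, gives the claim. ∎
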